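# On the limits of complete consistency for the nearest neighbor estimator with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the nonparametric regression model

$$Y_{ni}=f(i/n)+\varepsilon_{ni},\qquad i=1,\dots,n,\quad n\ge1,$$

whose errors are identically distributed, have mean zero, and are widely orthant dependent (WOD) with dominating coefficients $g(n)$. At a continuity point $x\in(0,1]$, estimate $f(x)$ by the average of the $\lfloor n^{1/p}\rfloor$ nearest observations, where $p>1$. Zhang et al. (RACSAM, 2019) proved complete consistency under a finite moment of order $2p$ when $g(n)=O(n^\lambda)$, whatever the value of $\lambda$. We prove lower bounds valid for every such error sequence, and find that $\lambda$ does enter them.

Suppose that the errors have Pareto tails of index $\alpha\in(p,p+1]$, one tail being $R\ge1$ times the other. Then some WOD sequence with $g(n)=O(n^\lambda)$ gives complete consistency if and only if $R\le\max\{1,\lceil\lambda\rceil\}^{\alpha-1}$. If $\alpha<p+1$ and $N^{\alpha-1}<R\le(N+1)^{\alpha-1}$ for an integer $N\ge1$, the exact condition on a general nondecreasing $g$ is $\sum_n g(n)^{-1/N}\log n<\infty$. The same criteria hold for the sample mean ($p=1$) and, except at the critical values of $R$, for stable errors. For an arbitrary mean zero error law and polynomial $g$, a moment of order $p$ is necessary. For continuous $f$, a moment of order $2p$ is necessary and sufficient for complete consistency in the supremum norm.

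**Keywords** Widely orthant dependent random variables · Nearest neighbor estimator · Complete consistency · Hsu–Robbins–Erdős theorem · Heavy tails

**Mathematics Subject Classification** 62G05 · 60F15

## 1 Introduction

Moment conditions in limit theorems for independent variables are often necessary, because nothing offsets a single large observation. Under dependence, large observations can cancel each other. This paper determines how much cancellation wide orthant dependence permits for errors with power tails.

We begin with two definitions. Following Hsu and Robbins [7], $Z_n\to0$ *completely* if $\sum_nP(|Z_n|>\eta)<\infty$ for every $\eta>0$. The second notion is due to Wang et al. [11].

**Definition 1.1** A sequence $\{\varepsilon_n,n\ge1\}$ is *widely orthant dependent* (WOD) with dominating coefficients $g(n)\ge1$ if, for all $n$ and all real $y_1,\dots,y_n$,

$$P(\varepsilon_i>y_i,\ i\le n)\le g(n)\prod_{i=1}^nP(\varepsilon_i>y_i),\qquad P(\varepsilon_i\le y_i,\ i\le n)\le g(n)\prod_{i=1}^nP(\varepsilon_i\le y_i).\tag{1.1}$$

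It is *negatively orthant dependent* (NOD) if one can take $g\equiv1$.

Hsu and Robbins [7] proved that means of independent copies of a centered variable converge completely to zero if the variance is finite. Erdős [6] proved the converse, and Baum and Katz [1] treated other moments. Work on WOD variables has concentrated on sufficient conditions. Wang et al. [12] proved complete convergence theorems and applied them to regression. Chen and Sung [2, 3] obtained a Spitzer-type law and results for weighted sums. Chen et al. [4] studied complete $f$-moment convergence, and Zhu et al. [14] studied strong laws, both with applications to regression.

The closest work on cancellation is that of Wang and Wang [10]. For any centered law they construct an identically distributed sequence whose partial sums are bounded by one random variable. That variable loses at most one moment, and they remark that it loses none when the two tails are comparable. No orthant inequality is imposed there, and the value of the tail ratio plays no role in their moment bounds.

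Consider the model

$$Y_{ni}=f(i/n)+\varepsilon_{ni},\qquad i=1,\dots,n,\quad n\ge1,\tag{1.2}$$

where $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$. Throughout, every $\varepsilon_i$ has the law of a variable $X$ with $EX=0$. Fix $p\ge1$ and $x\in(0,1]$, and put $k_n=\lfloor n^{1/p}\rfloor$. Let $I_n$ be the set of indices of the $k_n$ design points nearest to $x$, with ties going to the smaller index. Define

$$f_n(x)=\frac1{k_n}\sum_{i\in I_n}Y_{ni},\qquad T_n=\sum_{i\in I_n}\varepsilon_i.\tag{1.3}$$

The property that we study is

$$T_n/k_n\to0\quad\text{completely}.\tag{1.4}$$

If $p>1$ and $f$ is continuous at $x$, then $Ef_n(x)\to f(x)$, so (1.4) is equivalent to complete consistency of $f_n(x)$. If $p=1$, it is complete convergence of the sample mean.

Zhang et al. [13] proved a theorem for general weights and stochastically dominated errors. In the present setting it reads as follows.

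**Theorem A** *If $\{\varepsilon_n\}$ is WOD with $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, and $E|X|^{2p}<\infty$, then (1.4) holds.*

Their aim was to free the moment condition of [12] from the growth exponent of $g$. To see how far such a theorem can go, we ask for which laws and coefficients (1.4) fails for *every* WOD sequence. In that region no additional assumption on the dependence can restore it.

Let $\mathcal W(X,g)$ be the class of WOD sequences with the marginal law of $X$ and with dominating coefficients $O(g(n))$. For $\alpha>1$ we use three conditions, each stronger than the one before.

- $(T_1)$ $t^\alpha P(X>t)\to c_+$ and $t^\alpha P(X<-t)\to c_-$ as $t\to\infty$, where $0<c_++c_-<\infty$.
- $(T_2)$ $X$ has a density $h$ with $t^{\alpha+1}h(\pm t)\to\alpha c_\pm\in(0,\infty)$.
- $(T_3)$ $X$ has a density $h$ with $t^{\alpha+1}h(\pm t)=\alpha c_\pm\in(0,\infty)$ for all large $t$ (Pareto tails).

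The *tail ratio* is $R=\max\{c_+/c_-,\,c_-/c_+\}\in[1,\infty]$. Our main result is the following series test.

**Theorem 1.1** *Let $1\le p<\alpha\le p+1$, let $g\ge1$ be nondecreasing, and let $N\ge1$ be an integer. Consider the condition*

$$\sum_{n=1}^\infty g(n)^{-1/N}\log\Big(1+g(n)^{1/N}n^{-(\alpha-1)/p}\Big)<\infty.\tag{1.5}$$

(i) *Assume $(T_1)$ and $R>N^{\alpha-1}$. If some sequence in $\mathcal W(X,g)$ satisfies (1.4) at some $x\in(0,1]$, then (1.5) holds.*

(ii) *Assume either $(T_2)$ and $R<(N+1)^{\alpha-1}$, or $(T_3)$ and $R\le(N+1)^{\alpha-1}$. If (1.5) holds, then some sequence in $\mathcal W(X,g)$ satisfies (1.4) at every $x\in(0,1]$.*

*If $\alpha<p+1$, then (1.5) is equivalent to $\sum_ng(n)^{-1/N}\log n<\infty$.*

The second result needs no regularity of the tails. It explains the range of $\alpha$ above, and identifies the role of the exponent $2p$.

**Theorem 1.2** *Let $\{\varepsilon_n\}\in\mathcal W(X,n^\lambda)$ for some $\lambda\ge0$.*

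(i) *If $E|X|^{p+1}<\infty$, then (1.4) holds.*

(ii) *If (1.4) holds, then $E|X|^p<\infty$. Moreover, $E(X^+)^{p+1}$ and $E(X^-)^{p+1}$ are either both finite or both infinite.*

(iii) *Let $p>1$ and let $f$ be continuous on $[0,1]$. Then $\sup_{0\le y\le1}|f_n(y)-f(y)|\to0$ completely if and only if $E|X|^{2p}<\infty$.*

**Remark 1.1** Part (i) of Theorem 1.2 and the sufficiency in part (iii) are routine refinements of the truncation argument in [13], and we claim no novelty for them. To our knowledge, Theorem 1.1 and the necessity statements are new. The exponent $p$ in part (ii) cannot be raised. Indeed, for symmetric $X$, independent pairs with $\varepsilon_{2i}=-\varepsilon_{2i-1}$ form an NOD sequence. At most two terms of $T_n$ survive, so (1.4) holds whenever $E|X|^p<\infty$.

**Remark 1.2** The mechanism behind Theorem 1.1 is as follows. When $R>N^{\alpha-1}$, a fixed proportion of the values of size $t$ on the heavier side must be cancelled by $N+1$ or more values on the lighter side. By (1.1), these values must be spread over at least about $g(n)^{-1/N}t^\alpha$ indices. An endpoint of $I_n$ then separates them with probability at least about $g(n)^{-1/N}$. The logarithm in (1.5) counts the relevant dyadic values of $t$.

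Several ideas in the proof have precedents. Bounding the number of large summands goes back to [6] and is used in [13]. Sums over clusters of extremes govern the large deviations in Mikosch and Wintenberger [8]. Groups with a constant sum are the subject of complete mixability [9], and piecewise linear test functions appear in the dual bounds of Embrechts and Puccetti [5].

## 2 An application to polynomial coefficients and stable errors

For the coefficients of Theorem A, the results give a complete classification of the laws with Pareto tails.

**Theorem 2.1** *Assume $(T_3)$. Let $\lambda\ge0$ and $b=\max\{1,\lceil\lambda\rceil\}$. Some sequence in $\mathcal W(X,n^\lambda)$ satisfies (1.4) if and only if*

$$\alpha>p+1,\qquad\text{or}\qquad p<\alpha\le p+1\ \text{ and }\ R\le b^{\alpha-1}.$$

*Necessity requires only $(T_1)$. Sufficiency also holds under $(T_2)$ if the inequality for $R$ is made strict.*

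**Proof** Theorem 1.2 covers $\alpha>p+1$ and $\alpha\le p$. In the remaining range take $g(n)=n^\lambda$. The terms of (1.5) are at least $(\log2)/n$ if $\lambda\le N$, and are $O(n^{-\lambda/N}\log n)$ if $\lambda>N$. So (1.5) holds exactly when $\lambda>N$.

Necessity follows from Theorem 1.1(i) with $N=b$. For $b\ge2$, sufficiency follows from Theorem 1.1(ii) with $N=b-1$. For $b=1$, it follows from Lemma 3.6 below with $\theta_n=n^{-2}$. $\square$

Now let $X$ be centered and stable, with index $\alpha\in(1,2)$ and skewness $\beta$, and let $1\le p<\alpha$. Then $(T_1)$ holds with $R=(1+|\beta|)/(1-|\beta|)$, and $(T_2)$ holds if $|\beta|<1$; see [15]. Put

$$\beta^*=\frac{b^{\alpha-1}-1}{b^{\alpha-1}+1}.$$

Property (1.4) is attainable in $\mathcal W(X,n^\lambda)$ if $|\beta|<\beta^*$, and unattainable if $|\beta|>\beta^*$. For $\alpha=3/2$ the thresholds are:

| $\lambda$ | $[0,1]$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $(4,5]$ |
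|---|---|---|---|---|---|
| $\beta^*$ | 0 | 0.172 | 0.268 | 0.333 | 0.382 |

Theorem 1.1 also describes the transition between two steps. For $\alpha=3/2$ and $\beta=1/4$ we have $N=2$. Coefficients of order $n^2(\log n)^\tau$ then allow (1.4) if and only if $\tau>4$.

**Remark 2.1** Our examples are not stationary. For polynomial $g$, $R>1$ and $\alpha\le p+1$ this is unavoidable, because a stationary WOD sequence with $\log g(n)=o(n)$ is NOD.

To see this, take an event $H$ from the left side of (1.1) with $n=\ell$, and let $\Pi$ be the product of its marginal probabilities. Let $Z$ count how many of its shifts by $0,\ell,\dots,(r-1)\ell$ occur. For $s>0$, Jensen's inequality and (1.1) give

$$e^{srP(H)}\le Ee^{sZ}\le g(r\ell)\big(1+(e^s-1)\Pi\big)^r.$$

Take logarithms, divide by $sr$, and let $r\to\infty$ and then $s\to0$. This yields $P(H)\le\Pi$. Hence Theorem 2.1 applies to such sequences with $\lambda=0$.

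**Remark 2.2** Without $(T_3)$, sufficiency at the critical ratio $R=(N+1)^{\alpha-1}$ is left open. We do not treat the point $x=0$ or other designs.

## 3 Some lemmas

Intervals of indices are sets of integers, and their length is their cardinality. We write $S(J)=\sum_{i\in J}\varepsilon_i$, $S_j=S([1,j])$ and $I_n=(l_n,l_n+k_n]$. The positive constants $C$ and $c$ may change from line to line.

Parts (i) and (ii) of the first lemma are standard [11, 12]. Part (iii) follows by summing (1.1) over subsets of size $d$, with the unused thresholds sent to infinity.

**Lemma 3.1** *Let $\{\varepsilon_n\}$ be WOD with coefficients $g(n)$, let $J\subset[1,n]$, and let $u$ be a monotone function.*

(i) *The sequence $\{u(\varepsilon_n)\}$ is WOD with the same coefficients.*

(ii) *For real $s$, $E\exp\{s\sum_{i\in J}u(\varepsilon_i)\}\le g(n)\prod_{i\in J}E\exp\{su(\varepsilon_i)\}$.*

(iii) *If $Z$ counts the $i\in J$ with $\varepsilon_i>y$, or those with $\varepsilon_i<y$, then $E\binom Zd\le g(n)(EZ)^d/d!$.*

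The next lemma is the truncation argument of [13] in the form that we need. It matters that $M$ does not depend on $L$.

**Lemma 3.2** *Let $\{\varepsilon_n\}$ be WOD with coefficients $g(n)$, let $E|X|^r<\infty$ for some $r>1$, and let $D>0$. There are $\omega\in(0,1)$ and an integer $M\ge1$, depending only on $r$ and $D$, with the following property. Fix $L,\eta>0$, and let $k$ be large. If $g(n)\le k^D$, $J\subset[1,n]$ and $|J|\le Lk$, then with probability at least $1-k^{-D}$,*

$$\#\{i\in J:|\varepsilon_i|>k^\omega\}\le M,\qquad\Big|\sum_{i\in J}\min\{\varepsilon_i^\pm,k^\omega\}-|J|\,EX^\pm\Big|\le\eta k\quad\text{for both signs}.$$

**Proof** Choose $\omega\in(1/r,1)$ and an integer $d$ with $d(r\omega-1)>2D$, and put $M=2d$. If the first assertion fails, at least $d$ of the exceedances have the same sign. By Lemma 3.1(iii), this has probability at most

$$2k^D\big(LE|X|^rk^{1-r\omega}\big)^d=o(k^{-D}).$$

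Fix a sign and put $Y_i=\min\{\varepsilon_i^\pm,k^\omega\}$. Then $EY_i\to EX^\pm$ and $EY_i^2\le k^\omega E|X|$. Use Lemma 3.1(ii) and the bound $e^u\le1+u+u^2$ for $|u|\le1$. For $0<s\le k^{-\omega}$ they give

$$P\Big(\Big|\sum_{i\in J}(Y_i-EY_i)\Big|>\frac{\eta k}2\Big)\le2k^D\exp\Big\{-\frac{s\eta k}2+s^2Lk^{1+\omega}E|X|\Big\}.$$

Taking $s$ to be a small multiple of $k^{-\omega}$ makes the right side $o(k^{-D})$. $\square$

Property (1.4) controls only sums over whole windows. The following lemma passes to shorter intervals by chaining adjacent windows. It needs no dependence assumption.

**Lemma 3.3** *Assume (1.4), and let $M\ge1$ be an integer. There are a constant $L\ge1$ and a random set $\mathcal B$ of positive integers, with $E|\mathcal B|<\infty$, such that the following holds for all large $m$.*

*If $m\le j<j'\le2m$ and $j'-j\le k_m$, then there are nonrandom, pairwise disjoint, possibly empty intervals $J_0,\dots,J_M\subset(j,j+Lk_m]\cap[1,3m]$, each of length at most $2^M(j'-j)$, such that*

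$$|S_{j'}-S_j-S(J_\nu)|\le Lk_m\quad(0\le\nu\le M)\qquad\text{whenever }j,j'\notin\mathcal B.$$

**Proof** If $p=1$, take $\mathcal B=\{j:|S_j|>j\}$, $L=4$ and $J_\nu=\emptyset$.

Let $p>1$. For large $n$ we have $l_n=\lceil nx-k_n/2\rceil-1$ if $x<1$, and $l_n=n-k_n$ if $x=1$. Thus $l_n\sim xn$. With $w=\lceil2/x\rceil$, we also have, for large $n$,

$$l_{n+1}\le l_n+1,\qquad k_{n+w}\le k_n+1,\qquad l_{n+w}\ge l_n+1.$$

Put $n(j)=\min\{n:l_n\ge j\}$ and $\phi(j)=j+k_{n(j)}$. For all $j$ beyond some $j_0$, it follows that $l_{n(j)}=j$ and $j\le n(j)<n(j+1)\le n(j)+w$. Hence

$$T_{n(j)}=S_{\phi(j)}-S_j,\qquad1\le\phi(j+1)-\phi(j)\le2,\qquad k_j\le\phi(j)-j\le Cj^{1/p}.\tag{3.1}$$

Write $\phi^\nu$ for the iterates of $\phi$. Let $\mathcal B$ consist of those $j\ge j_0$ for which $|T_n|>k_n$ at one of the times $n=n(\phi^\nu(j))$, $0\le\nu<M$. Each map $j\mapsto n(\phi^\nu(j))$ is injective, so

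$$E|\mathcal B|\le M\sum_nP(|T_n|>k_n)<\infty.$$

For $j\ge j_0$ outside $\mathcal B$, telescoping gives $|S_{\phi^\nu(j)}-S_j|\le\phi^\nu(j)-j$ for $\nu\le M$.

Take $J_\nu=(\phi^\nu(j),\phi^\nu(j')]$. These intervals are disjoint, because $j'\le\phi(j)$ and $\phi$ is increasing. By (3.1), $|J_\nu|\le2^\nu(j'-j)$. Also $\phi^M(i)-i\le Ck_m=o(m)$ for $m\le i\le2m$. The remaining assertions follow for a large enough $L$. $\square$

We also need to recover a moment from a bound on maxima.

**Lemma 3.4** *Let $\{\varepsilon_n\}\in\mathcal W(X,n^\lambda)$, and let $J_n\subset[1,n]$ satisfy $|J_n|\asymp n^\sigma$ with $\sigma>0$. If $\sum_nP(\max_{i\in J_n}\varepsilon_i>ak_n)<\infty$ for some $a>0$, then $E(X^+)^{p(1+\sigma)}<\infty$.*

**Proof** Put $q_n=P(X>ak_n)$ and $v_n=\min\{|J_n|q_n,\,n^{-1/(2p)}\}$. Since $q_n=O(n^{-1/p})$, for large $n$ there is $J\subset J_n$ with $v_n/2\le|J|q_n\le v_n$. Let $Z$ count the $i\in J$ with $\varepsilon_i>ak_n$, and fix an integer $d>2p\lambda$. We have

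$$Z\le d\,I(Z\ge1)+(d+1)\binom Z{d+1}.$$

By Lemma 3.1(iii), the last term has mean at most $Cn^\lambda(EZ)^{d+1}\le EZ/2$ for large $n$. Thus $v_n\le4d\,P(Z\ge1)$, and $\sum_nv_n<\infty$.

Since $q_n$ is nonincreasing, $v_n\le Cv_j$ for $n/2\le j\le n$. Therefore $v_n=o(1/n)$, and so $v_n=|J_n|q_n$ for large $n$. It follows that $\sum_nn^\sigma P(X>an^{1/p})<\infty$, which is the assertion. $\square$

To handle the series (1.5), put

$$\mu_n=n^{-(\alpha-1)/p},\qquad\Lambda(\mu,\theta)=\theta\log(1+\mu/\theta).$$

The function $\Lambda$ is nondecreasing in each argument and homogeneous of degree one. In particular, $\Lambda(\mu,\theta)\ge(\log2)\min\{\mu,\theta\}$. With $\theta_n=g(n)^{-1/N}$, condition (1.5) becomes

$$\sum_n\Lambda(\mu_n,\theta_n)<\infty.\tag{3.2}$$

It is unaffected when $g$ is multiplied by a constant.

**Lemma 3.5** *Let $p<\alpha\le p+1$, and let $\theta_n\in(0,1]$ be nonincreasing.*

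(i) *For fixed $a>0$, uniformly in $n$ and $\theta>0$,*

$$\sum_{s\in\mathbb Z:\ 2^s\ge ak_n}\min\{k_n2^{-\alpha s},\theta\}\asymp\Lambda(\mu_n,\theta).$$

(ii) *Condition (3.2) implies $\theta_n=o(1/n)$.*

(iii) *If $\alpha<p+1$, then (3.2) is equivalent to $\sum_n\theta_n\log n<\infty$.*

**Proof** (i) The numbers $k_n2^{-\alpha s}$ form a geometric sequence whose first term has order $\mu_n$. The sum therefore has order $\mu_n$ if $\mu_n\le\theta$, and order $\theta(1+\log(\mu_n/\theta))$ otherwise.

(ii) Since $\mu_n\ge1/n$, the monotone sequence $\min\{1/n,\theta_n\}$ is summable. Hence it is $o(1/n)$.

(iii) Under (3.2), part (ii) gives $\log(1+\mu_n/\theta_n)\ge c\log n$ for large $n$. Conversely,

$$\Lambda(\mu_n,\theta_n)\le\Lambda(1,\theta_n+n^{-2})\le(\theta_n+n^{-2})\log(1+n^2).\qquad\square$$

The last lemma supplies the examples.

**Lemma 3.6** *Assume $(T_2)$ with $p<\alpha\le p+1$. Let $b\ge1$ be an integer such that, for some $t_0>0$,*

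$$b^2h(-bt)\le h(t)\qquad\text{whenever }|t|\ge t_0.\tag{3.3}$$

*Let $\theta_n\in(0,1]$ be nonincreasing and satisfy (3.2). Then some sequence in $\mathcal W(X,\theta_n^{1-b})$ satisfies (1.4) at every $x\in(0,1]$.*

**Proof** We modify an independent sequence by inserting at most one *cluster*. A cluster consists of a *head* with value $t$ and $b$ *followers* with value $-t/b$, so its sum is zero. Enlarge $t_0$ so that $h(t)\asymp|t|^{-\alpha-1}$ for $|t|\ge t_0$.

*Step 1: splitting the density.* For $|t|\ge t_0$ put $\rho(t)=h(t)/2$ if $b=1$, and

$$\rho(t)=\sum_{j\ge0}(-1)^jb^{2j}h\big((-b)^jt\big)\qquad\text{if }b\ge2.$$

In the second case the absolute values of the terms decrease to zero, by (3.3) and $\alpha>1$. In the first case (3.3) gives $h(-t)=h(t)$. In both cases,

$$0\le\rho(t)\le h(t),\qquad\rho(t)+b^2\rho(-bt)=h(t)\qquad(|t|\ge t_0).\tag{3.4}$$

*Step 2: blocks.* Fix $\gamma\in(p,\alpha)$ and a large integer $s_0$ with $2^{s_0}\ge2bt_0$. For each *level* $s\ge s_0$, form consecutive blocks of indices, starting at 1, as follows. If the preceding blocks cover $[1,z]$, with $z\ge0$, let $\ell$ be the least positive integer such that

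$$\ell\ge2^{\alpha s}\theta_{z+\ell}.\tag{3.5}$$

The next block is $(z,z+(b+1)\ell]$. Divide it into $b+1$ consecutive *segments* of length $\ell$. Stop at the first block whose right endpoint $n_s$ is at least $2^{\gamma s}$.

By Lemma 3.5(ii), $\ell\le C2^{\alpha s/2}$. Since $\alpha/2\le p<\gamma$, we have $2^{\gamma s}\le n_s<2^{\gamma(s+1)}$ if $s_0$ is large. In particular, $n_s$ is increasing. Put

$$\tau_i=\min\{2^s:s\ge s_0,\ n_s\ge i\}.$$

Then $\tau_i$ is nondecreasing and $\tau_i=O(i^{1/\gamma})$. Level $s$ covers the index $i$ exactly when $2^s\ge\tau_i$.

*Step 3: the sequence.* Choose a level $s$, a block $B$ of that level and a number $t$ with $2^s\le|t|<2^{s+1}$, according to the measure $|B|\rho(t)\,dt$. For large $s_0$, the total mass is at most

$$C\sum_{s\ge s_0}2^{(\gamma-\alpha)s}\le\frac1{2(b+1)}.$$

With the remaining probability there is no cluster. Given $(s,B,t)$, choose one index uniformly and independently in each segment of $B$. Choose the head uniformly among these $b+1$ indices, and let the others be the followers.

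Given $(s,B,t)$, an index of $B$ is the head with probability $1/|B|$ and a follower with probability $b/|B|$. Hence the value given to $i$ by the cluster has subprobability density

$$q_i(u)=\rho(u)I(|u|\ge\tau_i)+b^2\rho(-bu)I(b|u|\ge\tau_i).$$

By (3.4), $q_i\le h$, with equality on $\{|u|\ge\tau_i\}$. A change of variables shows that $\int uq_i(u)\,du=0$. The numbers $\pi_i=\int q_i$ have sum at most $1/2$, so $\prod_i(1-\pi_i)\ge1/2$.

Let $\xi_1,\xi_2,\dots$ be independent of each other and of the cluster, with densities $(h-q_i)/(1-\pi_i)$. Then

$$E\xi_i=0,\qquad|\xi_i|\le\tau_i,\qquad E\xi_i^2\le2\tau_iE|X|.\tag{3.6}$$

Let $\varepsilon_i$ be the cluster value if $i$ belongs to the cluster, and let $\varepsilon_i=\xi_i$ otherwise. Each $\varepsilon_i$ has density $h$.

*Step 4: the orthant inequalities.* Fix $n$ and $y_1,\dots,y_n$, and put

$$a_i=\int_{y_i}^\infty(h-q_i),\qquad e_i=\int_{y_i}^\infty q_i.$$

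For $Q\subset[1,n]$, let $H_Q$ be the event that $Q$ is exactly the set of cluster indices in $[1,n]$ with positive values, and that $\varepsilon_i>y_i$ for all $i\in Q$. We claim that

$$P(H_Q)\le C\theta_n^{1-b}\prod_{i\in Q}e_i.\tag{3.7}$$

This is immediate if $d=|Q|\le1$, and $H_Q$ is empty if $d>b$.

Let $2\le d\le b$. On $H_Q$ the members of $Q$ are followers, and

$$|t|\ge y:=\max_{i\in Q}\max\{y_i,\tau_i\}.$$

At each level at most one block $B$ contains $Q$. It contributes only if the members of $Q$ lie in distinct segments. In that case $z+\ell<n$, so (3.5) gives $\ell\ge2^{-\alpha}|t|^\alpha\theta_n$. Given $(s,B,t)$, the cluster contains $Q$ with probability $\ell^{-d}$, and $|B|\ell^{-d}=(b+1)\ell^{1-d}$. Therefore

$$P(H_Q)\le C\theta_n^{1-d}\int_y^\infty t^{-\alpha(d-1)}t^{-\alpha-1}\,dt\le C\theta_n^{1-b}y^{-\alpha d}.$$

For $i\in Q$ we have $e_i\ge P(X>y)\ge cy^{-\alpha}$. This proves (3.7).

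If a negative cluster value at $i$ exceeds $y_i$, then $y_i<0$, and so $a_i\ge c_0:=P(0<X<2^{s_0}/b)>0$. The cluster has at most $b$ negative values. Conditioning on the cluster therefore gives

$$\begin{aligned}P(\varepsilon_i>y_i,\ i\le n)&\le2c_0^{-b}\sum_{Q\subset[1,n]}P(H_Q)\prod_{i\in[1,n]\setminus Q}a_i\\&\le C\theta_n^{1-b}\prod_{i=1}^n(a_i+e_i)=C\theta_n^{1-b}\prod_{i=1}^nP(X>y_i).\end{aligned}$$

The same argument with the signs reversed gives the lower orthant inequality.

*Step 5: separation of a cluster.* Say that $j\ge1$ *separates* the cluster if it has indices both in $[1,j]$ and in $(j,\infty)$. At level $s$, the cluster must then lie in the block $(z,z+(b+1)\ell]$ that contains $j$. Its first index must lie in $(z,z+w]$, where $w=\min\{\ell,j-z\}$. This event has probability at most $Cw2^{-\alpha s}$.

If $w\ge2$, the minimality of $\ell$ gives $w-1<2^{\alpha s}\theta_{z+w-1}$. Moreover, $j\le z+(b+1)w\le(2b+2)(z+w-1)$. Hence, for every $w\ge1$,

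$$P(\text{the level is }s\text{ and }j\text{ separates the cluster})\le C\big(2^{-\alpha s}+\theta_{\lceil j/(2b+2)\rceil}\big).\tag{3.8}$$

*Step 6: complete convergence.* Fix $x\in(0,1]$ and $\eta>0$. Let $\Gamma_n$ be the sum of the cluster values in $I_n$. Then

$$|T_n|\le\Big|\sum_{i\in I_n}\xi_i\Big|+(b+1)\tau_n+|\Gamma_n|.$$

Since $\gamma>p$, the ratio $k_n/\tau_n$ grows at least as a positive power of $n$. By (3.6) and Bernstein's inequality, the first term exceeds $\eta k_n$ with probability at most $2\exp(-ck_n/\tau_n)$, which is summable. The second term is $o(k_n)$.

If $|\Gamma_n|>\eta k_n$, then $|t|>\eta k_n$, the cluster meets $I_n$, and $l_n$ or $l_n+k_n$ separates it. The probability that the level is $s$ and the cluster meets $I_n$ is at most $Ck_n2^{-\alpha s}$. For large $n$, each of $l_n$ and $l_n+k_n$ is either zero, and separates nothing, or is at least $xn/2$. Put $n'=\lceil xn/(4b+4)\rceil$. By (3.8) and Lemma 3.5(i),

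$$P(|\Gamma_n|>\eta k_n)\le C\sum_{s:\ 2^s\ge\eta k_n/2}\Big(2^{-\alpha s}+\min\{k_n2^{-\alpha s},\theta_{n'}\}\Big)\le C\big(n^{-\alpha/p}+\Lambda(\mu_{n'},\theta_{n'})\big).$$

Each value of $n'$ occurs a bounded number of times. The right side is thus summable, by $\alpha>p$ and (3.2). $\square$

## 4 Proof of Theorem 1.1

Put $\theta_n=g(n)^{-1/N}$. The last assertion of the theorem is Lemma 3.5(iii).

For part (ii), let $b=N+1$. As $t\to\infty$, the ratio $b^2h(\mp bt)/h(\pm t)$ tends to $b^{1-\alpha}c_\mp/c_\pm$. Under $(T_3)$ it eventually equals this number. Either hypothesis therefore implies (3.3), and Lemma 3.6 applies with $\theta_n^{1-b}=g(n)$.

We turn to part (i). After multiplying $g$ by a constant and changing signs if necessary, we may assume that (1.1) holds with $g$ itself and that $c_+>N^{\alpha-1}c_-$. We shall bound the series (3.2) in terms of $E|\mathcal B|$, where $\mathcal B$ is the set from Lemma 3.3.

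*Step 1: a test function.* For $0<a<1/N$ and $A>1$, put

$$\psi(u)=(u-1)I(1<u\le A)-(-u-a)^+.$$

By $(T_1)$,

$$\lim_{t\to\infty}t^\alpha E\psi(X/t)=c_+\int_1^A(u-1)\alpha u^{-\alpha-1}\,du-\frac{c_-a^{1-\alpha}}{\alpha-1}.$$

As $A\to\infty$ and $a\to1/N$, the right side tends to $(c_+-N^{\alpha-1}c_-)/(\alpha-1)>0$. We can therefore fix $a$, $A$ and $\kappa>0$ such that

$$E\psi(X/t)\ge\kappa t^{-\alpha}\qquad\text{for all large }t.\tag{4.1}$$

*Step 2: a partition into pieces.* Take $\omega$ and $M$ from Lemma 3.2, with $r\in(1,\alpha)$ and $D=p(2N+7)$. For this $M$, take $L$ and $\mathcal B$ from Lemma 3.3. In Steps 2–5, $m$ is a large power of two satisfying

$$g(3m)\le m^{2N}.\tag{4.2}$$

Put $K=k_m$ and $\theta=\theta_{3m}$. Call $\varepsilon_i$ *large* if $|\varepsilon_i|>K^\omega$. Let $C_1=LE|X|+2$, and let $G$ be the event that every interval in $[1,3m]$ of length at most $LK$ has both of the following properties:

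- it contains at most $M$ large values;
- the absolute values of its other terms have sum at most $C_1K$.

By Lemma 3.2 with $\eta=1$, $P(G^c)\le9m^2K^{-D}\le m^{-4}$.

Cut $(m,2m]$ at every $j\in(m,2m)\setminus\mathcal B$. Subdivide each resulting interval longer than $K$ into intervals with lengths between $K/3$ and $K$. Call the final intervals *pieces*. If $(j,j']$ is a piece, all integers strictly between $j$ and $j'$ belong to $\mathcal B$. Hence

$$\sum_{\text{pieces }J}(|J|-1)\le|\mathcal B\cap(m,2m)|.\tag{4.3}$$

Call a piece $(j,j']$ *balanced* if $j,j'\notin\mathcal B$. Every piece shorter than $K/3$ is balanced, except possibly the first and the last.

Let $J$ be a balanced piece. On $G$, one of the $M+1$ intervals supplied by Lemma 3.3 contains no large value. Thus $|S(J)|\le(L+C_1)K$. With $C_2=L+2C_1$, we obtain

$$\Big|\sum_{i\in J}\varepsilon_iI(\varepsilon_i\text{ is large})\Big|\le C_2K\qquad\text{on }G.\tag{4.4}$$

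*Step 3: the test function on a piece.* Put $\delta=(1-Na)/(2M)$ and $C_3=2C_2/(1-Na)$. Let $t\ge C_3K$, so that every value exceeding $t$ is large. Write $\Psi_t(J)=\sum_{i\in J}\psi(\varepsilon_i/t)$. On $G$, every piece satisfies

$$\Psi_t(J)\le AM\,I\big(J\text{ contains a value in }(t,At]\big).\tag{4.5}$$

We claim that, on $G$,

$$\Psi_t(J)\le0\quad\text{if }J\text{ is balanced and has at most }N\text{ values below }-\delta t.\tag{4.6}$$

Indeed, put $\Sigma=\sum_{i\in J}(-\varepsilon_i/t-a)^+$. The large negative values in $J$ have total magnitude at most $t(\Sigma+Na+M\delta)$. By (4.4), the large positive values have sum at most

$$t(\Sigma+Na+M\delta)+C_2K\le t(\Sigma+1).$$

It follows that $\sum_{i\in J}(\varepsilon_i/t-1)^+\le\Sigma$, which gives (4.6).

*Step 4: there are many long pieces.* For a constant $\zeta\in(0,1/3)$, to be fixed shortly, put

$$\ell_t=\zeta\min\{K,\theta t^\alpha\}.$$

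Let $\mathcal T$ be the set of powers of two $t$ such that $t\ge C_3K$, $t^\alpha\le m^3$ and $\ell_t\ge1$. For $t\in\mathcal T$ define three counts:

- $U_t$ is the number of pieces longer than $\ell_t$ that contain a value in $(t,At]$;
- $V_t$ is the number of subsets of $(m,2m]$ with $N+1$ elements and diameter less than $\ell_t$ on which all values are below $-\delta t$;
- $Z_t$ is the number of $i\in(m,m+\ell_t]\cup(2m-\ell_t,2m]$ with $\varepsilon_i>t$.

Work on $G$, and consider a piece with $\Psi_t(J)>0$. If it is longer than $\ell_t$, it is counted by $U_t$. If it is not, and is the first or last piece, it contributes to $Z_t$. In the remaining case it is balanced, and contributes to $V_t$ by (4.6). So (4.5) gives

$$\Psi_t((m,2m])\le AM(U_t+V_t+Z_t)\qquad\text{on }G.$$

Off $G$, the left side is at most $Am$.

By (1.1), $(T_1)$ and the identity $g(3m)\theta^N=1$,

$$EV_t\le m\ell_t^N\,g(3m)\,P(X<-\delta t)^{N+1}\le C\zeta^Nmt^{-\alpha}.$$

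Also $EZ_t\le C\ell_tt^{-\alpha}\le C\zeta mt^{-\alpha}$. These constants do not depend on $\zeta$, $m$ or $t$. Taking expectations and using (4.1), we find

$$\kappa mt^{-\alpha}\le AM\,E[U_tI_G]+C\zeta mt^{-\alpha}+Am^{-3}.$$

The last term is at most $At^{-\alpha}$. Fixing a small enough $\zeta$, we obtain for large $m$

$$E[U_tI_G]\ge cmt^{-\alpha}\qquad(t\in\mathcal T).\tag{4.7}$$

*Step 5: summing over $t$.* On $G$, a piece has at most $M$ large values. It is therefore counted by $U_t$ for at most $M(1+\log_2A)$ members $t$ of $\mathcal T$. Whenever it is counted, $|J|>\ell_t\ge1$, and so $\ell_t\le2(|J|-1)$. By (4.3),

$$I_G\sum_{t\in\mathcal T}\ell_tU_t\le C|\mathcal B\cap(m,2m)|.$$

Together with (4.7), this gives

$$m\sum_{t\in\mathcal T}\min\{Kt^{-\alpha},\theta\}\le C\,E|\mathcal B\cap(m,2m)|.$$

Consider the powers of two $t\ge C_3K$ that are not in $\mathcal T$. Those with $\ell_t<1$ satisfy $\min\{Kt^{-\alpha},\theta\}<t^{-\alpha}/\zeta$, so they would add at most $Cm^{-\alpha/p}$ to the sum. Those with $t^\alpha>m^3$ would add at most $CKm^{-3}\le Cm^{-\alpha/p}$, since $\alpha\le2p$. Lemma 3.5(i) now yields

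$$m\Lambda(\mu_m,\theta_{3m})\le C\,E|\mathcal B\cap(m,2m)|+Cm^{1-\alpha/p}.\tag{4.8}$$

*Step 6: summing over $m$.* If (4.2) fails, then $\theta_{3m}<m^{-2}$, and hence

$$m\Lambda(\mu_m,\theta_{3m})\le m^{-1}\log(1+m^2).$$

This bound and (4.8) are both summable over powers of two $m$, because $E|\mathcal B|<\infty$ and $\alpha>p$. Finally, monotonicity gives

$$\sum_{3m\le n<6m}\Lambda(\mu_n,\theta_n)\le3m\Lambda(\mu_m,\theta_{3m}).$$

Thus (3.2), which is (1.5), holds. $\square$

## 5 Proof of Theorem 1.2

*Part (i).* Fix $\eta>0$, and apply Lemma 3.2 with $r=2$, $k=k_n$, $L=1$ and $D>p\max\{\lambda,2\}$. Note that $EX^+=EX^-$. For large $n$ and each $J\subset[1,n]$ with $|J|=k_n$, we obtain

$$P\Big(|S(J)|>2\eta k_n+M\max_{i\in J}|\varepsilon_i|\Big)\le k_n^{-D}.\tag{5.1}$$

Take $J=I_n$. Since $E|X|^{p+1}<\infty$ implies $\sum_nk_nP(|X|>\eta k_n/M)<\infty$, property (1.4) follows.

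*Part (ii).* Choose an integer $d>p(\lambda+1)$, and apply Lemma 3.3 with $M=2d$, $m=j$ and $j'=j+1$. Suppose that $j,j+1\notin\mathcal B$ and $|\varepsilon_{j+1}|>(L+2^M)k_j$. Then each of $J_0,\dots,J_M$ contains a value of magnitude greater than $k_j$, and at least $d$ of these values have the same sign. The union of the intervals is a nonrandom subset of $[1,3j]$ of bounded size. By Lemma 3.1(iii), for large $j$,

$$P\big(|X|>(L+2^M)k_j\big)\le P(j\in\mathcal B)+P(j+1\in\mathcal B)+Cj^\lambda\big(E|X|/k_j\big)^d.$$

The right side is summable, so $E|X|^p<\infty$.

Now suppose that $E(X^-)^{p+1}<\infty$. By Lemma 3.1(i), part (i) applies to $\{\varepsilon_n^--EX^-\}$. Combining it with (1.4) and the inequality $\max_{i\in I_n}\varepsilon_i\le T_n+\sum_{i\in I_n}\varepsilon_i^-$, we get

$$\sum_nP\Big(\max_{i\in I_n}\varepsilon_i>(EX^-+2)k_n\Big)<\infty.$$

Lemma 3.4 with $\sigma=1/p$ gives $E(X^+)^{p+1}<\infty$. The reverse implication follows by changing signs.

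*Part (iii).* As the point of estimation ranges over $[0,1]$, the window ranges over all intervals of length $k_n$ in $[1,n]$. Let $T_n^*$ be the maximum of $|S(J)|$ over these intervals. The bias tends to zero uniformly, so the stated convergence is equivalent to $T_n^*/k_n\to0$ completely.

If $E|X|^{2p}<\infty$, sum (5.1) over the at most $n$ windows. This gives

$$P(T_n^*>3\eta k_n)\le nk_n^{-D}+nP(|X|>\eta k_n/M),$$

which is summable.

Conversely, suppose that $T_n^*/k_n\to0$ completely, and put $u_k=\min\{P(T_n^*>k):k_n=k\}$. The number of $n$ with $k_n=k$ has order $k^{p-1}$, so $\sum_kk^{p-1}u_k<\infty$. Let $n$ be large, $k=k_n$ and $i\le n/2$. Then

$$\varepsilon_i=S((i-1,i+k])-S((i,i+k]).$$

Both intervals lie in $[1,k^p]$, and their lengths are $k+1$ and $k$. Hence

$$P\Big(\max_{i\le n/2}|\varepsilon_i|>3k_n\Big)\le u_{k_n}+u_{k_n+1},$$

which is summable in $n$. Lemma 3.4 with $\sigma=1$, applied to $\{\varepsilon_n\}$ and to $\{-\varepsilon_n\}$, gives $E|X|^{2p}<\infty$. $\square$
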